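# AVERAGED ALTERNATING REFLECTIONS FOR RANDOM CONVEX SETS, AND AN ERGODIC THEOREM FOR AVERAGED MAPS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the averaged alternating reflections (AAR, or Douglas–Rachford) method when its two closed convex sets are replaced at every step by new random samples. For a stationary ergodic sequence of uniformly averaged maps on a separable Hilbert space, with a finite first moment, we prove that the $n$th iterate divided by $n$ converges almost surely in norm, and we identify the limit. We also prove that, along a set of indices of density one, the iterates either tend to infinity or are weakly asymptotic to a stationary orbit. If the common recession cone of the two samples is not random, it follows that the unmodified AAR method recovers the gap vector between the two mean sets, and that the weak cluster points of its averaged shadows are best approximation pairs for these sets. For independent samples whose projections have bounded variance, and provided a best approximation pair exists, we obtain dimension-free error bounds whose noise term has the optimal order, and a central limit theorem when the gap is positive. No method that projects only points of a fixed bounded set can recover the gap for all such samples.

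**Keywords:** Aumann integral, averaged map, best approximation pair, Douglas–Rachford algorithm, ergodic theorem, gap vector, random convex set, stationary orbit.

## 1 Introduction

Our standing assumptions are that

(1) $X$ is a separable real Hilbert space,

and that

(2) $(A_n,B_n)_{n\in\mathbb Z}$ is a stationary ergodic sequence of pairs of nonempty closed convex random sets in $X$, with $\mathbb E\|P_{A_0}0\|+\mathbb E\|P_{B_0}0\|<+\infty$.

Here $P_C$ is the projector onto $C$, and $R_C=2P_C-I$ is the reflector. We abbreviate $(A_0,B_0)$ to $(A,B)$. The *mean* $\mathbb EC$ of a random closed convex set $C$ is the closure of the set of all $\mathbb Ec$, where $c$ is an integrable random vector such that $c\in C$ almost surely (a *selection* of $C$). Using only projections onto the samples, we want to

$$\text{find }(a,b)\in\mathbb EA\times\mathbb EB\quad\text{such that}\quad\|a-b\|=\inf\|\mathbb EA-\mathbb EB\|.\tag{3}$$

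We apply the AAR method to the samples as they arrive, with no step size and no relaxation:

$$x_0\in X,\qquad x_{n+1}=T_nx_n,\qquad\text{where } T_n=\tfrac12(R_{A_n}R_{B_n}+I).\tag{4}$$

The *shadows* and their averages are

$$b_n=P_{B_n}x_n,\quad a_n=P_{A_n}R_{B_n}x_n,\quad \hat b_n=\frac1n\sum_{k<n}b_k,\quad\hat a_n=\frac1n\sum_{k<n}a_k.\tag{5}$$

We also put

$$D=\overline{\mathbb EB-\mathbb EA},\qquad v=P_D0,\qquad F=(\mathbb EA+v)\cap\mathbb EB.\tag{6}$$

Thus $v$ is the *gap vector*, and the solutions of (3), the *best approximation pairs*, are the pairs $(f-v,f)$ with $f\in F$.

There are three reasons to study (4). 1) Sets built from measurements are noisy. If the samples are translates of two fixed sets by noise of mean zero, then (3) is the problem for the noiseless sets. 2) The mean of $P_Bx$ is in general not $P_{\mathbb EB}x$. The errors in (4) are therefore biased and do not decay, and results that require summable errors, such as those of [11], do not apply. 3) This bias defeats alternating projections. Let $X=\mathbb R$, $A_n=\{0\}$, and $B_n=[\eta_n,+\infty[$, where the $\eta_n$ are independent random signs. The only solution of (3) is $(0,0)$. Alternating projections produce the points $\max\{\eta_n,0\}$ of $B_n$, whose averages tend to $1/2$. The AAR iterates form the reflected random walk $x_{n+1}=\min\{x_n-\eta_n,0\}$, and $\hat b_n=(x_0-x_n)/n\to0$.

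For sets that are not random, the following is known.

**Fact 1.1** *Suppose that $A$ and $B$ are deterministic.*

(i) *$x_n-x_{n+1}\to v$, and hence $x_n/n\to-v$.*

(ii) *If $A\cap B=\varnothing$, then $\|x_n\|\to+\infty$. If not, $(x_n)$ has a weak limit, which is a fixed point of $T_0$.*

(iii) *If $F=\varnothing$, then $\|b_n\|\to+\infty$. If not, $(a_n,b_n)$ converges weakly to a best approximation pair.*

*Proof.* This is the theorem of Bauschke, Combettes, and Luke [4, Theorem 3.13], which builds on [2, 18, 21, 23]. They proved the last assertion for weak cluster points. Convergence of the whole sequence is due to Svaiter [27] for intersecting sets and to Bauschke and Moursi [6] in general. ☐

Item (i) is the basis of infeasibility detection by splitting methods [3, 19]. Our aim is to find the random counterpart of Fact 1.1. The fixed point theorems behind it concern the powers of a single map, so we first prove versions of them for random products of averaged maps. Theorem 3.2 contains both Pazy's theorem for averaged maps and the ergodic theorem for random vectors. Theorem 3.5 replaces the alternative between divergence and convergence to a fixed point. We then apply them to (4) under the assumption that

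(7) there is a fixed cone $K$ such that $\operatorname{rec}A\cap\operatorname{rec}B=K$ almost surely.

This holds if one of the sets is almost surely bounded, or if both are random translates of fixed sets. It cannot be omitted (Example 4.2).

The closest earlier results on random products are as follows. Karlsson and Margulis [16] obtain an asymptotic velocity for products of nonexpansive maps composed in the reverse order. That velocity may be random, and no formula for it is available in general. For averaged maps applied periodically, the velocity follows from the range formula of [7]. Paeng, Park, and Ryu [22] determine it for independent random coordinate updates of one deterministic map. Hermer, Luke, and Sturm [14] prove convergence in distribution for independent averaged maps on $\mathbb R^d$, assuming that an invariant measure exists. The constant-step stochastic Douglas–Rachford method of [24] is analyzed as the step tends to zero, a limit that has no effect on projectors. Finally, when $A$ is a point and $B$ is bounded, (4) is close to Blackwell's approachability strategy [8] and to max-weight scheduling, for which a minimum-norm growth rate is known in fluid models [26]. We allow two unbounded sets, dependent samples, and infinite dimension.

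Section 2 collects the geometry that we need. Section 3 treats random averaged maps, and Section 4 contains the main theorem on the AAR method. Section 5 gives stability criteria, rates, and lower bounds for independent samples. Section 6 deals with more than two sets.

**Notation.** We realize (2) as $(A_n,B_n)=(A,B)\circ\theta^n$, where $\theta$ is an invertible ergodic measure-preserving transformation of a probability space $(\Omega,\mathbb P)$. For any random object $Y$ we write $Y_n=Y\circ\theta^n$, unless a sequence with that name is defined explicitly. A map $M$ is *random* if $Mx$ is measurable for each $x$, and a closed convex set is random if its projector is. We fix an enumerated countable dense set $\mathcal Q\subset X$. The recession cone of $C$ is $\operatorname{rec}C$, the polar cone of $K$ is $K^\ominus$, and $\overline{\operatorname{ran}}\,M$ is the closure of the range of $M$. The arrow $\rightharpoonup$ stands for weak convergence. A sequence converges *in density* if it converges along a set of indices of asymptotic density one, which may depend on $\omega\in\Omega$.

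## 2 The geometry of two random convex sets

**Fact 2.1** *Let $M$ be a random continuous map on $X$ such that $Mx$ is integrable for every $x$ and $C=\overline{\operatorname{ran}}\,M$ is convex.*

(i) *For every $u\in X$, $\inf\langle\mathbb EC,u\rangle=\mathbb E\inf\langle C,u\rangle$. If this number is finite, then $\inf\langle C,u\rangle$ is integrable.*

(ii) *The vectors $\mathbb E(Mq)$, where $q$ is a random vector with finitely many values, are dense in $\mathbb EC$.*

*Proof.* These are standard properties of the Aumann integral [15]. (i): Minimize $\langle Mq,u\rangle$ over the first $k$ points $q$ of $\mathcal Q$ and use monotone convergence. (ii): Given a selection $c$, let $q$ be the first point of $\mathcal Q$ with $\|Mq-c\|<\varepsilon$. Replace $q$ by $0$ when its index exceeds $k$, and let $k\to+\infty$. ☐

Taking $M=P_A$ or $M=P_B$, we may apply Fact 2.1 to $A$ and $B$.

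Put $T=T_0$. For $x\in X$, set

$$b=P_Bx,\quad u=x-b,\quad a=P_A(b-u),\quad w=b-u-a,\quad g=x-Tx.\tag{8}$$

Then $u$ is normal to $B$ at $b$, $w$ is normal to $A$ at $a$, and $g=b-a=u+w$. Hence, for all $\tilde a\in A$ and $\tilde b\in B$,

$$\langle Tx,g\rangle=\langle b,u\rangle+\langle a,w\rangle\ \ge\ \langle\tilde b,u\rangle+\langle\tilde a,w\rangle=\langle u,\tilde b-\tilde a\rangle+\langle g,\tilde a\rangle.\tag{9}$$

The next formula is known [5, 20]. We include a short proof by the method of Brezis and Haraux [9].

**Fact 2.2** *For each $\omega$, $\ \overline{\operatorname{ran}}\,(I-T)=\overline{B-A}\cap(\operatorname{rec}A\cap\operatorname{rec}B)^\ominus$.*

*Proof.* Zarantonello [28, Theorem 3.1] showed that $\overline{\operatorname{ran}}\,(I-P_C)=(\operatorname{rec}C)^\ominus$. So the polar cone in the statement is the closure of $\operatorname{ran}(I-P_B)+\operatorname{ran}(I-P_A)$, and the inclusion "$\subset$" follows from $g=b-a=u+w$.

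Conversely, let $d$ belong to the right-hand side and let $\delta>0$. Choose $\tilde a\in A$, $\tilde b\in B$, $\tilde u\in\operatorname{ran}(I-P_B)$, and $\tilde w\in\operatorname{ran}(I-P_A)$ such that both $\tilde b-\tilde a$ and $\tilde u+\tilde w$ are within $\delta$ of $d$. The number $\gamma=\sup\langle B,\tilde u\rangle+\sup\langle A,\tilde w\rangle$ is finite, and $\langle b,\tilde u+\tilde w\rangle\le\gamma+\langle g,\tilde w\rangle$. Since $\|u\|$ and $\|b\|$ are at most $\|x\|+\|P_B0\|$, (9) gives

$$\langle x,g\rangle\ge\langle u,\tilde b-\tilde a\rangle+\langle b,\tilde u+\tilde w\rangle+\|g\|^2+\langle g,\tilde a-\tilde w\rangle-\gamma\ \ge\ \langle x,d\rangle-2\delta\|x\|-\gamma',$$

where $\gamma'$ does not depend on $x$. For $\varepsilon>0$, let $x_\varepsilon$ be the fixed point of the contraction $x\mapsto(d+Tx)/(1+\varepsilon)$. Then $(I-T)x_\varepsilon=d-\varepsilon x_\varepsilon$, so $\varepsilon\|x_\varepsilon\|^2\le2\delta\|x_\varepsilon\|+\gamma'$. Thus $\limsup_{\varepsilon\downarrow0}\varepsilon\|x_\varepsilon\|\le2\delta$ for every $\delta$, and $(I-T)x_\varepsilon\to d$. ☐

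**Proposition 2.3** *If (7) holds, then $v$ is the element of minimum norm of $D'=\mathbb E\,\overline{\operatorname{ran}}\,(I-T)$.*

*Proof.* If $q$ has finitely many values, then $q-Tq=P_Bq-P_AR_Bq$ is a difference of selections. So $D'\subset D$ by Fact 2.1(ii).

Let $\tilde a$ and $\tilde b$ be selections of $A$ and $B$. The set $\overline{B-A}$ is invariant under translation by $\overline{K-K}$, and $K^\perp\subset K^\ominus$. By Fact 2.2, $P_{K^\perp}(\tilde b-\tilde a)$ is a selection of $\overline{\operatorname{ran}}\,(I-T)$. Since $P_{K^\perp}$ is a fixed linear operator, $P_{K^\perp}(D)\subset D'\subset D$. As $\|P_{K^\perp}v\|\le\|v\|$, we conclude that $v=P_{K^\perp}v\in D'$. ☐

## 3 Random products of averaged maps

In this section $S$ is a random map on $X$, $G=I-S$, and there is a constant $\kappa>0$ such that

$$(\forall x,x'\in X)\qquad\|Sx-Sx'\|^2+\kappa\|Gx-Gx'\|^2\le\|x-x'\|^2.\tag{10}$$

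The AAR operator satisfies (10) with $\kappa=1$ [4, Proposition 3.1]. The set $\overline{\operatorname{ran}}\,G$ is convex [23, Lemma 4]. We fix $x_0\in X$ and set $x_{n+1}=S_nx_n$.

We use the following classical facts freely (see [17]).

- If $Y$ is an integrable random vector, then $\frac1n\sum_{k<n}Y_k\to\mathbb EY$ almost surely and in $L^1$, and $\max_{k\le n}\|Y_k\|=o(n)$ almost surely.
- For $Y\ge0$, the almost sure convergence also holds when $\mathbb EY=+\infty$.
- A bounded nonnegative sequence tends to $0$ in density if and only if its Cesàro means tend to $0$. By forming a weighted sum, one finds a single set of indices that works for countably many such sequences.

The first lemma compares $Sx$ with a step in the direction $Gq$, for an arbitrary point $q$. The price for changing the point is added in squares.

**Lemma 3.1** *For all $x,q,c\in X$,*

$$\|Sx-c\|^2\le\|x-Gq-c\|^2+\kappa^{-1}\|Sq-c\|^2.\tag{11}$$

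*Proof.* Put $h=Gx-Gq$. Since $x-q=Sx-Sq+h$, (10) says that $2\langle Sx-Sq,h\rangle+\|h\|^2\ge\kappa\|h\|^2$. Since $x-Gq-c=Sx-c+h$,

$$\|x-Gq-c\|^2\ge\|Sx-c\|^2+\kappa\|h\|^2+2\langle Sq-c,h\rangle\ge\|Sx-c\|^2-\kappa^{-1}\|Sq-c\|^2.\qquad☐$$

**Theorem 3.2 (law of large numbers)** *Suppose that $\mathbb E\|S0\|<+\infty$, and let $v_S$ be the element of minimum norm of $\mathbb E\,\overline{\operatorname{ran}}\,G$. Then $x_n/n\to-v_S$ in norm, almost surely.*

*Proof.* Let $\varepsilon>0$. By Fact 2.1(ii), there is a random vector $q$ with finitely many values such that $d=Gq$ satisfies $\|\mathbb Ed\|\le\|v_S\|+\varepsilon$. For $L\ge1$, put

$$m=\frac1L\sum_{j<L}d_j,\qquad\psi=\frac1L\sum_{j<L}\sum_{i<j}d_i.$$

Then $d+\psi\circ\theta=m+\psi$. Fix $L$ so large that $\mathbb E\|m\|\le\|v_S\|+2\varepsilon$. The random variable $s=\kappa^{-1/2}\|Sq-\psi\circ\theta\|$ is integrable. Applying (11) to $S_k$, $x_k$, $q_k$, and $c=\psi_{k+1}$, we get

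$$\|x_{k+1}-\psi_{k+1}\|^2\le\big(\|x_k-\psi_k\|+\|m_k\|\big)^2+s_k^2.$$

By induction and the triangle inequality in $\mathbb R^2$,

$$\|x_n-\psi_n\|\le\|x_0-\psi_0\|+\sum_{k<n}\|m_k\|+\Big(\sum_{k<n}s_k^2\Big)^{1/2}.\tag{12}$$

Almost surely, $\psi_n=o(n)$ and $\sum_{k<n}s_k^2\le(\max_{k<n}s_k)\sum_{k<n}s_k=o(n^2)$. Dividing (12) by $n$ and then letting $\varepsilon\downarrow0$ along a sequence gives

$$\limsup\|x_n\|/n\le\|v_S\|.$$

On the other hand, $x_0-x_n=\sum_{k<n}G_kx_k$, and Fact 2.1(i) gives $\mathbb E\inf\langle\operatorname{ran}G,v_S\rangle=\|v_S\|^2$. Therefore

$$\liminf\langle-x_n/n,v_S\rangle\ge\lim\frac1n\sum_{k<n}\inf\langle\operatorname{ran}G_k,v_S\rangle=\|v_S\|^2.$$

The two estimates imply that $\|x_n/n+v_S\|^2\to0$. ☐

**Remark 3.3** The velocity depends only on the law of $S$, and not on the dependence between successive maps. The theorem is false for maps that are merely nonexpansive. On $\mathbb R$, choose $x\mapsto-x$ or $x\mapsto|x|+1$ by independent fair coin tosses. Then $v_S=0$, while $x_n/n$ has the cluster points $\pm1/2$.

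A *stationary orbit* is a random vector $y$ such that $y\circ\theta=Sy$ almost surely, so that $y_{n+1}=S_ny_n$. Stationary orbits take the place of fixed points. No moment assumption is made in the rest of this section. For translations of the real line, the next result is a form of the classical criterion for a cocycle to be a coboundary (compare [25]).

**Proposition 3.4** *Put $o_n=S_{n-1}\cdots S_00$. A stationary orbit exists provided that, for some $\rho>0$,*

$$\limsup_{N\to+\infty}\frac1N\sum_{n<N}\mathbb P(\|o_n\|\le\rho)>0.\tag{13}$$

*Proof.* We first construct a bounded invariant random set. Put $p_n=o_n\circ\theta^{-n}$, so that $p_{n+1}\circ\theta=Sp_n$, and define

$$\Phi_N(\omega,x)=\frac1N\sum_{n<N}\exp\big(-\|x-p_n(\omega)\|\big).$$

These functions have values in $[0,1]$ and are $1$-Lipschitz in $x$. Since $S$ is nonexpansive,

$$\Phi_N(\theta\omega,S(\omega)x)\ge\Phi_N(\omega,x)-1/N.$$

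By (13), there is $c>0$ such that $\mathbb E\Phi_N(\cdot,0)\ge2c$ along a subsequence. Regard this subsequence as a bounded sequence in $L^2(\Omega\times\mathcal Q)$, where $\mathcal Q$ carries a probability measure that charges every point. By weak compactness and Mazur's lemma, suitable convex combinations of its tails converge almost surely at every point of $\mathcal Q$, and hence at every point of $X$. The limit $\Phi$ satisfies $\mathbb E\Phi(\cdot,0)\ge2c$ and, almost surely,

$$(\forall x\in X)\qquad\Phi(\theta\omega,S(\omega)x)\ge\Phi(\omega,x).\tag{14}$$

Consider the open set $O(\omega)=\{x:\Phi(\omega,x)>c\}$. By (14), $S(\omega)$ maps $O(\omega)$ into $O(\theta\omega)$. Since $O$ is nonempty with positive probability, it is almost surely nonempty by ergodicity. If $k$ points are at mutual distances at least $2t$, then the sum of the values of $\Phi(\omega,\cdot)$ at these points is at most $1+ke^{-t}$, because this is true for every $\Phi_N$. If $O(\omega)$ were unbounded, we would have $kc\le1+ke^{-t}$ for all $k$ and $t$. So $O$ is almost surely bounded.

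We now use asymptotic centers [12]. Let $r$ be the first point of $\mathcal Q$ that lies in $O$, and put $p'_n=S_{-1}\cdots S_{-n}r_{-n}$. Then $p_n'\in O$ and $p'_{n+1}\circ\theta=Sp'_n$. The function

$$\varphi(\omega,x)=\limsup_n\|x-p'_n(\omega)\|^2$$

is finite, continuous, and strongly convex in $x$. Let $\mu(\omega)$ be its minimum and $y(\omega)$ its unique minimizer. Both are measurable, since $y$ is the limit of approximate minimizers chosen from $\mathcal Q$. Nonexpansiveness gives

$$\mu(\theta\omega)\le\varphi\big(\theta\omega,S(\omega)y(\omega)\big)\le\varphi(\omega,y(\omega))=\mu(\omega).$$

As $\mu\circ\theta$ and $\mu$ have the same law, equality holds almost surely. Uniqueness of the minimizer yields $y\circ\theta=Sy$. ☐

**Theorem 3.5 (escape or stationarity)** *One of the following two cases occurs.*

(a) *There is no stationary orbit and, almost surely, $\|x_n\|\to+\infty$ in density.*

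(b) *There is a stationary orbit $y$. Put $Z=\{c\in X: y+c\text{ is a stationary orbit}\}$. Almost surely, $G_nx_n-G_ny_n\to0$, the sequence $(x_n-y_n)$ is bounded, and it converges weakly in density to a point $z=z(\omega)\in Z$. If $X$ is finite-dimensional, the whole sequence converges to $z$.*

*Proof.* (a): Assume that there is no stationary orbit, and fix $\rho>0$. Call $k$ a *visit* if $\|x_k\|\le\rho$. Let $V(n)$ be the number of visits before time $n$, and let $U^L$ be the number of $i<L$ with $\|o_i\|\le2\rho$. By Proposition 3.4, $\mathbb EU^L/L\to0$.

If $j\le k$ are visits, then $\|o_{k-j}\circ\theta^j-x_k\|\le\|x_j\|$, so $\|o_{k-j}\circ\theta^j\|\le2\rho$. Split $\{0,\dots,n-1\}$ into $\lceil n/L\rceil$ blocks of length at most $L$, and count the pairs of visits $j\le k$ that lie in a common block. The Cauchy–Schwarz inequality gives

$$V(n)^2\le2\lceil n/L\rceil\sum_{j<n}U^L\circ\theta^j.$$

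Hence $\limsup(V(n)/n)^2\le2\,\mathbb EU^L/L$ for every $L$. So almost surely the visits have density zero for every integer $\rho$, and $1/(1+\|x_n\|)\to0$ in density.

(b): Put $z_n=x_n-y_n$ and $Hx=G(y+x)-Gy$. The map $I-H$ satisfies (10) and fixes $0$, and $z_{n+1}=z_n-H_nz_n$. Therefore $(\|z_n\|)$ is nonincreasing and $H_nz_n\to0$. Moreover, $H$ is monotone and $\|Hx\|^2\le2\langle x,Hx\rangle$. In particular $\|Hx\|\le2\|x\|$, the Lipschitz map $\bar H\colon x\mapsto\mathbb E(Hx)$ is well defined, and

$$Z=\{c:Hc=0\text{ almost surely}\}=\{c:\bar Hc=0\}.$$

Fix $q\in\mathcal Q$ and $L\ge1$. For each $j<L$, as $k\to+\infty$, we have $z_{k+j}-z_k\to0$ and

$$\langle z_{k+j}-q,H_{k+j}q\rangle\le\langle z_{k+j}-q,H_{k+j}z_{k+j}\rangle\to0.$$

Averaging over $j$ yields

$$\langle z_k-q,\bar Hq\rangle\le o(1)+(\|z_0\|+\|q\|)\,\Big\|\bar Hq-\frac1L\sum_{j<L}H_{k+j}q\Big\|.\tag{15}$$

The Cesàro means in $k$ of the last norm converge to its expectation, which tends to $0$ as $L\to+\infty$. So the positive part of the left side of (15) tends to $0$ in density.

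Choose a set $\Lambda$ of density one along which this holds for all $q\in\mathcal Q$. A weak cluster point $z$ of $(z_n)_{n\in\Lambda}$ satisfies $\langle z-q,\bar Hq\rangle\le0$ for all $q\in\mathcal Q$, and hence for all $q\in X$. Taking $q=z-t\bar Hz$ and letting $t\downarrow0$ gives $\bar Hz=0$. Thus $z\in Z$.

By separability, almost surely $H_nc=0$ for all $n$ and all $c\in Z$. Then $(\|z_n-c\|)$ is nonincreasing for every $c\in Z$. We finish as in [21]: if $z$ and $z'$ are two of the above cluster points, then $(\langle z_n,z-z'\rangle)$ converges, so $z=z'$. In finite dimension, the monotonicity of $(\|z_n-z\|)$ gives $z_n\to z$. ☐

**Remark 3.6** The orbit built in Proposition 3.4 depends only on $S_{-1},S_{-2},\dots$. For independent maps, its law is thus an invariant probability measure of the Markov chain $(x_n)$. No compactness is needed for this. Weak convergence in (b) cannot be improved to norm convergence, even for the deterministic AAR method [10].

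## 4 The AAR method with random sets

**Theorem 4.1 (AAR method with random sets)** *Suppose that (1), (2), and (7) hold, and consider the sequences (4)–(5). Then the following hold almost surely.*

(i) *$x_n/n\to-v$ and $\hat b_n-\hat a_n\to v$ in norm.*

(ii) *Every weak cluster point of $\big((\hat a_n,\hat b_n)\big)$ is a best approximation pair relative to $(\mathbb EA,\mathbb EB)$. In particular, if $F=\varnothing$, then $\|\hat a_n\|\to+\infty$ and $\|\hat b_n\|\to+\infty$.*

(iii) *The sequence $\big((\hat a_n,\hat b_n)\big)$ is bounded if $\sup\|A\|$ or $\sup\|B\|$ is integrable. It is also bounded if $X$ is finite-dimensional and $F$ is nonempty and bounded.*

(iv) *If $T$ has no stationary orbit, then $\|x_n\|\to+\infty$ in density.*

(v) *If $T$ has a stationary orbit $y$, then $v=0$ and, with $z$ as in Theorem 3.5(b),*

$$x_n-(y_n+z)\rightharpoonup0\quad\text{and}\quad b_n-P_{B_n}(y_n+z)\rightharpoonup0\quad\text{in density}.$$

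*If moreover $P_By$ is integrable, then the whole sequences $(\hat a_n)$ and $(\hat b_n)$ converge weakly to the same point of $\mathbb EA\cap\mathbb EB$.*

*Proof.* (i): By (2), $T0$ is integrable. Combine Theorem 3.2 with Proposition 2.3, and note that $\hat b_n-\hat a_n=(x_0-x_n)/n$.

(ii): Since $X$ is separable, $\mathbb EB$ is the intersection of countably many halfspaces of the form $\{x:\langle x,u\rangle\ge\inf\langle\mathbb EB,u\rangle\}$. For each of them, Fact 2.1(i) gives

$$\liminf\langle\hat b_n,u\rangle\ge\lim\frac1n\sum_{k<n}\inf\langle B_k,u\rangle=\inf\langle\mathbb EB,u\rangle.\tag{16}$$

So the weak cluster points of $(\hat b_n)$ lie in $\mathbb EB$. In the same way, those of $(\hat a_n)$ lie in $\mathbb EA$. Now use (i).

(iii): The first claim follows from the ergodic theorem and (i). For the second, suppose that $\|\hat b_n\|\to+\infty$ and $\hat b_n/\|\hat b_n\|\to d$ along a subsequence. Then also $\hat a_n/\|\hat b_n\|\to d$. By (16) and its analogue for $A$, the unit vector $d$ is a recession direction of both mean sets, and hence of $F$. This contradicts the boundedness of $F$.

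(iv): This is Theorem 3.5(a).

(v): The sequence $(y_n)$ returns infinitely often to some ball, and $(x_n-y_n)$ is bounded. So $v=0$ by (i). The first limit is Theorem 3.5(b). For the second we adapt Svaiter's argument [27] to varying sets. Put $\beta_n=b_n-P_{B_n}(y_n+z)$, which is a bounded sequence.

The random element $\Theta=\big((P_Aq)_{q\in\mathcal Q},(P_Bq)_{q\in\mathcal Q},y\big)$ takes values in a Polish space. Given $\varepsilon>0$, choose a compact set that contains $\Theta$ with probability at least $1-\varepsilon$. Let $\Lambda$ be a set of density one along which $x_n-y_n\rightharpoonup z$, and let $\Lambda_\varepsilon$ consist of those $n\in\Lambda$ for which $\Theta_n$ lies in the compact set. Its density is at least $1-\varepsilon$. We claim that $\beta_n\rightharpoonup0$ along $\Lambda_\varepsilon$.

From any subsequence of $\Lambda_\varepsilon$, extract a further one along which $\Theta_n$ converges and $b_n$ has a weak limit $b$. Along it, $P_{A_n}$ and $P_{B_n}$ converge pointwise to nonexpansive maps $P'$ and $P''$. Also, $y_n+z$ converges in norm to some $x$, and $x_n\rightharpoonup x$. The vectors $y_n-T_ny_n$ converge in norm. By Theorem 3.5(b), $g_n=x_n-T_nx_n$ therefore converges in norm to some $g$.

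Put $u_n=x_n-b_n$ and $w_n=g_n-u_n$. Then $u_n$, $a_n$, and $w_n$ converge weakly to $u=x-b$, $a=b-g$, and $w=g-u$. The identity in (9) shows that

$$\langle b_n,u_n\rangle+\langle a_n,w_n\rangle=\langle x_n-g_n,g_n\rangle\to\langle x-g,g\rangle=\langle b,u\rangle+\langle a,w\rangle.\tag{17}$$

Put $t=a+w$. Since normal cone maps are monotone,

$$\langle b_n-P_{B_n}x,\ u_n-x+P_{B_n}x\rangle+\langle a_n-P_{A_n}t,\ w_n-t+P_{A_n}t\rangle\ge0.$$

By (17) we may pass to the limit, and we obtain $-\|b-P''x\|^2-\|a-P't\|^2\ge0$. Thus $b=P''x=\lim P_{B_n}(y_n+z)$, which proves the claim. Letting $\varepsilon\downarrow0$ along a sequence, we see that the Cesàro means of $|\langle\beta_n,q\rangle|$ tend to $0$ for every $q\in\mathcal Q$. Hence $\beta_n\rightharpoonup0$ in density.

Finally, suppose that $P_By$ is integrable, and put $\pi(c)=\mathbb EP_B(y+c)$ for $c\in X$. Almost surely, $\frac1n\sum_{k<n}P_{B_k}(y_k+c)\to\pi(c)$ for all $c\in\mathcal Q$. By nonexpansiveness, this holds for all $c\in X$. So $\hat b_n\rightharpoonup\pi(z)$, and (i) and (ii) complete the proof. ☐

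**Example 4.2** Let $X=\mathbb R$, and let the pairs $(A_n,B_n)$ be chosen from $(\mathbb R,\mathbb R)$ and $(\{0\},\{1\})$ by independent fair coin tosses. Both mean sets equal $\mathbb R$, so $v=0$. But $T_nx$ is $x$ or $x-1$, so $x_n/n\to-1/2$. Thus Theorem 4.1(i) can fail without (7).

**Remark 4.3** If the best approximation pair is unique and a condition in (iii) holds, then $(\hat a_n,\hat b_n)$ converges weakly to it. When there are several pairs and no stationary orbit, we obtain only the statement on cluster points. Unlike in Fact 1.1(iii), $F\ne\varnothing$ does not by itself imply boundedness. For instance, if $A_n=B_n=[\eta_n,+\infty[$ with independent standard normal $\eta_n$, then $b_n\ge\max_{k\le n}\eta_k$ (the iterates are constant here, but see the following variant). Precisely, take $A_n=[\eta_n,+\infty[$ and $B_n=\mathbb R$. Then $F=[0,+\infty[$, while $b_n=x_n=\max\{x_0,\eta_0,\dots,\eta_{n-1}\}\to+\infty$. It is this second pair that gives the counterexample; for the first pair one has only $b_n=\max\{x_0,\eta_n\}$, and the inequality just displayed for it does not hold.

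## 5 Independent samples

In this section the pairs $(A_n,B_n)$ are independent. The two sets of one pair may depend on each other. For $u\in X$, put

$$\ell^u=\inf\langle B-A,u\rangle.\tag{18}$$

We call $u$ a *noisy separating direction* if $\inf\langle D,u\rangle\ge0$ and $\ell^u$ is not almost surely zero. In that case $\ell^u$ is integrable and $\mathbb E\ell^u\ge0$, by Fact 2.1(i).

**Theorem 5.1 (existence of a stationary orbit)**

(i) *Suppose that $\sup\|B\|$ is square integrable, and that $0$ is an interior point of the set of all $\mathbb E(\tilde b-\tilde a)$, where $\tilde a$ and $\tilde b$ are square integrable selections of $A$ and $B$. Then $T$ has a stationary orbit and, almost surely, $(\hat a_n)$ and $(\hat b_n)$ converge weakly to the same point of $\mathbb EA\cap\mathbb EB$.*

(ii) *If there is a noisy separating direction, then $T$ has no stationary orbit.*

*Proof.* (i): Let $M_k$ be the set of those $\mathbb E(\tilde b-\tilde a)$ for which $\mathbb E\|\tilde a\|^2\le k$. These sets are convex and weakly compact, they increase with $k$, and their union contains a ball centered at $0$. By Baire's theorem, one of them contains a ball whose center $c$ lies in that ball. Some $M_k$ contains this ball and $-c$ as well, and so it contains a closed ball of some radius $\rho>0$ centered at $0$.

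In the notation (8), $\|Tx\|^2=\|x\|^2-2\langle Tx,g\rangle-\|g\|^2$. So (9) gives

$$\|Tx\|^2\le\|x\|^2-2\langle x,\tilde b-\tilde a\rangle+2\langle b,\tilde b-\tilde a\rangle+\|\tilde a\|^2.$$

Given $x$, choose the selections so that $\mathbb E\|\tilde a\|^2\le k$ and $\langle x,\mathbb E(\tilde b-\tilde a)\rangle=\rho\|x\|$. We obtain $\mathbb E\|Tx\|^2\le\|x\|^2-2\rho\|x\|+\gamma$, where $\gamma$ does not depend on $x$.

Since $x_n$ is independent of $T_n$, summation shows that $\frac1N\sum_{n<N}\mathbb E\|x_n\|$ is bounded. By Fatou's lemma, this excludes case (a) of Theorem 3.5. As $\sup\|B\|$ is integrable, (7) holds and $P_By$ is integrable. Apply Theorem 4.1(v).

(ii): Let $u$ be such a direction and suppose that $y$ is a stationary orbit. Since $y-y_1=y-Ty\in B-A$, the variable $h=\langle y-y_1,u\rangle-\ell^u$ is nonnegative. Its ergodic averages converge almost surely to $\mathbb Eh$ and, by telescoping, in probability to $-\mathbb E\ell^u\le0$. So $h=0$, and the sums $\sum_{k<n}\ell^u_k=\langle y-y_n,u\rangle$ are bounded in probability. For independent identically distributed terms this forces $\ell^u=0$ almost surely, a contradiction. ☐

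**Remark 5.2** Suppose that $X$ is finite-dimensional, that $\sup\|B\|$ and $P_A0$ are square integrable, and that no $\ell^u$ with $u\neq0$ vanishes almost surely. The convex set in (i) is dense in $D$, so it has the same interior as $D$. Theorem 5.1 then says that a stationary orbit exists if and only if $0\in\operatorname{int}(\mathbb EB-\mathbb EA)$.

To obtain rates, we assume that

$$(\forall x\in X)\qquad\mathbb E\|P_Ax-\mathbb EP_Ax\|^2\le\sigma^2\quad\text{and}\quad\mathbb E\|P_Bx-\mathbb EP_Bx\|^2\le\sigma^2.\tag{19}$$

Nothing is assumed about the bias of these projections. A random set $C$ satisfies such a bound if $\mathbb E\sup\|C\|^2\le\sigma^2$. It also does if $C=C^0+\eta$, with $C^0$ fixed and $\eta$ of variance at most $\sigma^2$, because $P_{C^0+\eta}x=x-(I-P_{C^0})(x-\eta)$ is a nonexpansive function of $\eta$.

**Lemma 5.3** *Suppose that (19) holds, and let $C$ be $A$ or $B$. Every $f\in\mathbb EC$ is the mean of a selection of $C$ with variance at most $\sigma^2$.*

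*Proof.* For $\varepsilon>0$, the contraction principle gives $x_\varepsilon$ with $\varepsilon x_\varepsilon+\mathbb EP_Cx_\varepsilon=f$. By Fact 2.1(ii), for each $\delta>0$ there is a square integrable selection $c$ with $\|\mathbb Ec-f\|\le\delta$. From $\langle x-P_Cx,P_Cx-c\rangle\ge0$ we get $\langle x,P_Cx\rangle\ge\langle x,c\rangle-\|c\|^2/4$. Hence

$$\varepsilon\|x_\varepsilon\|^2\le\delta\|x_\varepsilon\|+\mathbb E\|c\|^2/4.$$

So $\varepsilon x_\varepsilon\to0$ and $\mathbb EP_Cx_\varepsilon\to f$. By (19), the selections $P_Cx_\varepsilon$ remain bounded in $L^2$ as $\varepsilon\downarrow0$. Square integrable selections form a closed convex subset of $L^2$, so any weak cluster point has the required properties. ☐

**Theorem 5.4 (rates)** *Suppose that (19) holds and that $f\in F$. Put $R=\|x_0-f\|$. Then the following hold for $n\ge1$.*

(i) $\displaystyle\big(\mathbb E\|\hat b_n-\hat a_n-v\|^2\big)^{1/2}\le\frac{2R}n+\frac{\sqrt5\,\sigma}{\sqrt n}$.

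(ii) *$\mathbb E\operatorname{dist}(\hat b_n,\mathbb EB)^2\le\sigma^2/n$ and $\mathbb E\operatorname{dist}(\hat a_n,\mathbb EA)^2\le9\sigma^2/n$.*

(iii) *Suppose that $v\ne0$. Let $\gamma_n$ be the distance between the Minkowski averages $\frac1n\sum_{k<n}A_k$ and $\frac1n\sum_{k<n}B_k$. Then $\gamma_n\le\|\hat b_n-\hat a_n\|$ and*

$$\mathbb E\big(\|\hat b_n-\hat a_n\|-\gamma_n\big)\le\frac{5\sigma^2}{2\|v\|}\,\frac{\log n}n+\frac cn,$$

*where $c$ depends only on $R$, $\sigma$, and $\|v\|$. Moreover, $\sqrt n\,(\|\hat b_n-\hat a_n\|-\|v\|)$ converges in distribution to the centered normal law with variance $\operatorname{Var}(\ell^v)/\|v\|^2$.*

(iv) *If $v=0$ and there is a noisy separating direction, then $\mathbb E\|x_n\|$ has exact order $\sqrt n$ as $n\to+\infty$.*

*Proof.* Put $e=f-v$. By Lemma 5.3, there are selections $a^*=e+\xi$ of $A$ and $b^*=f+\eta$ of $B$, where $\xi$ and $\eta$ are centered and have variance at most $\sigma^2$. The functional $\langle\cdot,v\rangle$ is minimized over $\mathbb EB$ at $f$ and maximized over $\mathbb EA$ at $e$. By Fact 2.1(i), it is almost surely minimized over $B$ at $b^*$ and maximized over $A$ at $a^*$. So $\ell^v=\langle b^*-a^*,v\rangle$ is square integrable, with mean $\|v\|^2$.

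Fix $x\in X$ and $n\ge0$. In the notation (8), set

$$U=u+nv,\quad W=w-(n+1)v,\quad\beta=b-f,\quad z=x+nv-f,\quad z^+=Tx+(n+1)v-f,$$

and $\Delta=z-z^+$. Then $z=\beta+U$, $\ \Delta=g-v=U+W$, and $a-e=\beta-\Delta$. Hence

$$\langle U,b-f\rangle+\langle W,a-e\rangle=\langle\Delta,z^+\rangle.$$

Put $\delta=\langle g,v\rangle-\ell^v$. This is the sum of the nonnegative numbers $\langle v,b-b^*\rangle$ and $\langle v,a^*-a\rangle$. Since $u$ and $w$ are normal vectors,

$$\langle U,b-b^*\rangle+\langle W,a-a^*\rangle\ge n\langle v,b-b^*\rangle+(n+1)\langle v,a^*-a\rangle\ge n\delta.$$

The last two displays give

$$\langle\Delta,z^+\rangle\ge n\delta+\langle U,\eta\rangle+\langle W,\xi\rangle=n\delta+\langle z-\beta,\eta-\xi\rangle+\langle\Delta,\xi\rangle.$$

Inserting this into $\|z^+\|^2=\|z\|^2-2\langle\Delta,z^+\rangle-\|\Delta\|^2$, we find

$$\|z^+\|^2+2n\delta\le\|z\|^2-2\langle z,\eta-\xi\rangle+2\langle\beta,\eta-\xi\rangle+\|\xi\|^2.$$

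As $\eta-\xi$ is centered, $\mathbb E\langle\beta,\eta-\xi\rangle=\mathbb E\langle\beta-\mathbb E\beta,\eta-\xi\rangle\le2\sigma^2$. This is the step at which the bias disappears. Therefore $\mathbb E\|z^+\|^2+2n\,\mathbb E\delta\le\|z\|^2+5\sigma^2$.

Now put $z_n=x_n+nv-f$, $\ \zeta_n=\mathbb E\|z_n\|^2$, and $\delta_n=\langle x_n-x_{n+1},v\rangle-\ell_n^v\ge0$. Since $x_n$ is independent of $(A_n,B_n)$,

$$\zeta_{n+1}+2n\,\mathbb E\delta_n\le\zeta_n+5\sigma^2,\qquad\text{and so}\qquad\zeta_n\le R^2+5\sigma^2n.\tag{20}$$

(i): Use (20) and $\hat b_n-\hat a_n-v=(z_0-z_n)/n$.

(ii): Given the samples before time $k$, the conditional means of $b_k$ and $a_k$ lie in $\mathbb EB$ and $\mathbb EA$. The conditional variance of $b_k$ is at most $\sigma^2$. For fixed $x$, the vector $P_AR_Bx$ is within $2\sigma$ of $P_A(\mathbb ER_Bx)$ in $L^2$. So the conditional variance of $a_k$ is at most $9\sigma^2$. The claim follows because martingale differences are orthogonal and the mean sets are convex.

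(iii): Put $\Gamma=x_0-x_n=n(\hat b_n-\hat a_n)$. We have $2n\|v\|\,\|\Gamma\|\le2\langle\Gamma,nv\rangle+\|\Gamma-nv\|^2$. Hence

$$\sum_{k<n}\ell_k^v\ \le\ n\|v\|\gamma_n\ \le\ \|v\|\,\|\Gamma\|\ \le\ \sum_{k<n}\ell_k^v+\sum_{k<n}\delta_k+\frac{\|z_0-z_n\|^2}{2n}.\tag{21}$$

Put $c_0=2R+\sqrt5\,\sigma$. The last term of (21) has mean at most $c_0^2/2$, and $\mathbb E\delta_0=\mathbb E\langle z_0-z_1,v\rangle\le c_0\|v\|$. By (20) and summation by parts,

$$\sum_{k=1}^{n-1}\mathbb E\delta_k\le\sum_{k=1}^{n-1}\frac{\zeta_k-\zeta_{k+1}+5\sigma^2}{2k}\le\frac{\zeta_1}2+\frac{5\sigma^2}2(1+\log n).$$

This proves the bound. It also shows that $\|v\|\,\|\Gamma\|-\sum_{k<n}\ell^v_k$ is $O(\log n)$ in $L^1$. The classical central limit theorem gives the last assertion.

(iv): The upper bound is in (20). Let $u$ be a noisy separating direction. Then $\ell^u\le\langle\eta-\xi,u\rangle$ and $\mathbb E\ell^u\ge0$, so equality holds. Thus $\ell^u$ is centered, with finite positive variance. Since $\|u\|\,\|x_0-x_n\|\ge\sum_{k<n}\ell_k^u$, the central limit theorem gives the lower bound. ☐

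Minkowski averages are the standard estimators of mean sets [1]. By (iii), one AAR step per sample estimates a positive gap with the same limit law as an exact computation of the distance between these averages. The logarithm arises as it does in regret bounds for strongly convex losses [13], although the sets need have no curvature.

The next result shows that the order $\sigma/\sqrt n$ in (i) is optimal, and that unbounded iterates cannot be avoided.

**Proposition 5.5 (lower bounds)** *Let $\sigma>0$ and $X=\mathbb R$. Consider the instances $A=\{0\}$, $B=[\eta,+\infty[$ with $\operatorname{Var}\eta\le\sigma^2$, all of which satisfy (19).*

(i) *For every estimator of $v$ based on $n$ samples, there is an instance on which its error is at least $\sigma/(2\sqrt n)$ with probability at least $1/4$.*

(ii) *Let $\rho\ge\sigma$. Suppose that a method sees the samples only through projections of points of $[-\rho,\rho]$. Then there is an instance on which its estimate of $v$ has error at least $\sigma^2/(10\rho)$ with probability at least $1/2$, however many projections it computes.*

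*Proof.* Here $v=\max\{\mathbb E\eta,0\}$ and $P_Bt=\max\{t,\eta\}$.

(i): We use Le Cam's two-point argument. Let $\eta$ be normal with variance $\sigma^2$ and with mean $0$ or $\sigma/\sqrt n$. The two laws of the $n$ samples have relative entropy $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So the two error probabilities have sum at least $1/2$.

(ii): Put $p=\sigma^2/(5\rho^2)\le1/5$. In both instances let $\eta=2\rho p/(1-p)$ with probability $1-p$. Otherwise let $\eta=-2\rho$ in the first instance and $\eta=-\rho$ in the second. Both variances are at most $4\rho^2p/(1-p)\le\sigma^2$. The restrictions of $P_B$ to $[-\rho,\rho]$ have the same law in the two instances, while the gap vectors are $0$ and $p\rho=\sigma^2/(5\rho)$. ☐

An accuracy of order $\sigma/\sqrt n$ on this class therefore requires projecting points at distance of order $\sigma\sqrt n$. By (20), the AAR iterates have at most this size in mean square when $v=0$.

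## 6 Finitely many sets

Let $C_1,\dots,C_J$ be nonempty closed convex random sets such that each $P_{C_j}0$ is integrable and $\bigcap_j\operatorname{rec}C_j$ is not random. Their samples $C_{j,n}=C_j\circ\theta^n$ need not be independent. Fix weights $\lambda_j>0$ with sum $1$. In the weighted product space $X^J$, let $\mathbf A$ be the diagonal and let $\mathbf B=C_1\times\dots\times C_J$. As in [4, Section 4], the AAR method becomes a form of Spingarn's method:

$$b_{j,n}=P_{C_{j,n}}x_{j,n},\qquad\alpha_n=\sum_j\lambda_j(2b_{j,n}-x_{j,n}),\qquad x_{j,n+1}=x_{j,n}+\alpha_n-b_{j,n}.\tag{22}$$

**Corollary 6.1** *Put $\Psi=\sum_j\lambda_j\operatorname{dist}(\cdot,\mathbb EC_j)^2$. Almost surely, $n^{-2}\sum_j\lambda_j\|x_{j,n}\|^2\to\inf\Psi$, and every weak cluster point of $\big(\frac1n\sum_{k<n}\alpha_k\big)$ minimizes $\Psi$. If $X$ is finite-dimensional and $\Psi$ has a unique minimizer, these averages converge to it.*

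*Proof.* We have $\mathbb E\mathbf A=\mathbf A$ and $\mathbb E\mathbf B=\prod_j\mathbb EC_j$, and (7) holds. The squared distance from $(x,\dots,x)$ to $\mathbb E\mathbf B$ is $\Psi(x)$. Apply Theorem 4.1(i)–(iii). ☐

**Remark 6.2** Relaxed simultaneous projections onto the samples are stochastic gradient steps for a different function, $\sum_j\lambda_j\mathbb E\operatorname{dist}(\cdot,C_j)^2$. Letting the relaxation parameters tend to zero therefore does not remove the bias. For the two sets of the example in Section 1, with equal weights, this function is minimized at $1/3$. The averages generated by (22) converge to $0$, the only common point of the mean sets.
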